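# Repeated proximal corrections at degenerate minimizers of structured optimization problems

Claude

*Autonomous unpublished manuscript*

**Key words:** Proximal algorithm, active manifold, partly smooth function, strict complementarity, semialgebraic function, Brouwer's theorem.

**AMS Subject Classification:** *Primary*: 49J52, 90C26; *Secondary*: 14P10, 65K05, 90C31

**Abstract**

Near a nondegenerate critical point of a prox-regular partly smooth function, one proximal step lands on the active manifold. We ask whether several steps can do so when nondegeneracy fails. We consider the proximal gradient iteration for the sum of a $C^3$ function and a semialgebraic, prox-regular, $C^2$-partly smooth function. The step is constant and suitably small, and the Riemannian Hessian at the local minimizer is nonsingular. In this setting we prove that the minimizer is nondegenerate if and only if every orbit starting near it meets the manifold at least once. At a degenerate strict minimizer we give a sharp lower bound on the Hausdorff dimension of the set of starting points whose orbits eventually avoid the manifold. For convex quadratic plus polyhedral objectives this set has interior, with no assumption on the Hessian. Without semialgebraicity the equivalence is false: we construct a strongly convex, $C^\infty$-partly smooth function with a degenerate minimizer for which a fixed number of proximal steps maps the whole space into the manifold.

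## 1 Introduction

Predictor-corrector methods for nonsmooth minimization, such as the one in [MS05], need a way of returning to an active manifold $\mathcal M$ that is not known explicitly. Mifflin and Sagastizábal [MS02], [MS04] showed that the proximal mapping serves this purpose. In the form given by Daniilidis, Hare and Malick [DHM06, Theorem 28], the result concerns a function $f$ that is prox-bounded, and prox-regular and partly smooth at $\bar x$. If

$$0\in\operatorname{ri}\partial f(\bar x),\tag{1}$$

then one proximal step with small parameter maps a neighborhood of $\bar x$ into $\mathcal M$.

When one correction misses the manifold, the obvious remedy is to correct again. Can repetition replace the nondegeneracy condition (1)?

Drusvyatskiy and Lewis [DL14] proved that partial smoothness, prox-regularity and nondegeneracy are all forced if *every* approximately critical sequence converging to $\bar x$, with converging values, enters $\mathcal M$. This settles the case of one step, and it is the sense in which (1) is known to be necessary. The orbits of an algorithm form a much smaller family of sequences, and Examples 12 and 13 below show that the conclusion of [DL14] fails for them.

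For forward-backward iterations, (1) is sufficient for identification, and it is described in [LFP17] as almost necessary. Without (1), the iterates for mirror-stratifiable functions are confined between two strata [FMP18]. Particular degenerate problems are known in which identification fails or depends on the starting point [PLS18], [BI20], [QL25], [XTY26]. These results leave open whether a degenerate problem can be identified from all nearby starting points, and we have not found that question in the literature.

We answer it for the proximal gradient iteration with constant step, which includes the proximal point algorithm. Suppose that the nonsmooth term is semialgebraic and the Riemannian Hessian at the local minimizer is nonsingular. Theorem 11 shows that, for the admissible steps defined below, (1) is necessary even for all nearby orbits to *touch* $\mathcal M$. It is deduced from Theorem 8, which needs no partial smoothness and bounds from below the dimension of the set of bad starting points.

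That set can have measure zero (Example 9), so it cannot always be found by following typical orbits. Moreover, the iteration need not be differentiable at $\bar x$, and $\mathcal M$ need not be invariant. This rules out the stable manifold techniques used in the nondegenerate case [DD22]. Our argument is topological.

In Section 2 we assume only smoothness along $\mathcal M$. We show that orbits starting in the critical cone never terminate, and that steps landing on $\mathcal M$ obey a linear model. In Section 3 we add semialgebraicity and study the direction from which an orbit approaches $\bar x$. If the orbit keeps returning to $\mathcal M$, this direction is an eigenvector of the linear model. In Section 4 we use Brouwer's theorem to show that such eigenvectors cannot be assigned to all points of a disc parallel to the tangent space. Section 5 treats partly smooth functions and shows by examples that neither semialgebraicity nor the Hessian condition can be dropped.

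### 1.1 Notation and preliminaries

**(a) The iteration.** We follow [RW98] and write $\hat\partial$ and $\partial$ for the regular and limiting subdifferentials. Throughout, $f=g+r$, where $g$ is of class $C^3$ and $r:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. For $\lambda>0$ set

$$P(z)=\operatorname*{argmin}_y\Big\{r(y)+\frac1{2\lambda}\|y-z\|^2\Big\},\qquad F(x)=P(x-\lambda\nabla g(x)).$$

An *orbit* is a sequence with $x_{k+1}=F(x_k)$. The proximal point algorithm is the case $g=0$.

We call $\lambda$ *admissible* at $\bar x$ if $P$ is single-valued and Lipschitz near $\bar x-\lambda\nabla g(\bar x)$, if $F(\bar x)=\bar x$, and if

$$A=I-\lambda\nabla^2g(\bar x)\quad\text{is positive definite.}$$

Suppose $0\in\partial f(\bar x)$. If $r$ is convex, only the last condition is a restriction, and it is void when $g=0$. If $r$ is prox-bounded and prox-regular at $\bar x$, all small $\lambda$ are admissible [RW98, Proposition 13.37]. We always assume that $\lambda$ is admissible.

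Moving an affine function from $g$ to $r$ does not change $F$. We therefore normalize so that

$$\bar x=0,\qquad \nabla g(0)=0,\qquad g(0)=r(0)=0 .$$

Then $x-\lambda\nabla g(x)=Ax+O(\|x\|^2)$ and $0\in\hat\partial r(0)=\hat\partial f(0)$. The optimality condition for $y=P(z)$, and comparison of $y$ with $0$, give

$$\lambda^{-1}(z-y)\in\hat\partial r(y),\qquad \lambda r(y)\le\langle z,y\rangle.\tag{2}$$

We shall use a second inner product $[x,y]=\langle Ax,y\rangle$. Its norm, unit sphere and gradient are denoted by $|\cdot|$, $\mathbb S$ and $\operatorname{grad}$.

**(b) Manifolds and the critical cone.** Let $\mathcal M$ be a $C^2$ manifold around $0$ along which $f$ is finite and $C^2$. Its tangent and normal spaces at $0$ are $T$ and $N$. We write $\nabla_{\mathcal M}$ and $\nabla^2_{\mathcal M}$ for the Riemannian gradient and Hessian, and $\mathrm P_S$ for the projection onto a closed convex set $S$. All of these refer to the Euclidean inner product. The *critical cone* is

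$$K=\{d:\ \langle s,d\rangle\le0\ \text{ for all } s\in\hat\partial f(0)\},$$

and $\dim K$ is the dimension of its span. Since $0\in\hat\partial f(0)$, we have $\nabla_{\mathcal M}f(0)=0$ and $\hat\partial f(0)\subset N$ [DHM06, Propositions 4 and 12]. Hence $K=T+(K\cap N)$, and the separation theorem gives

$$K=T\iff 0\text{ is interior to }\hat\partial f(0)\text{ relative to }N.\tag{3}$$

The function $f$ is *$C^2$-partly smooth* at $0$ relative to $\mathcal M$ [Lew03] if three further conditions hold: it is regular, with nonempty subdifferential, at nearby points of $\mathcal M$; the affine span of $\partial f(0)$ is parallel to $N$; and $\partial f$ is continuous at $0$ along $\mathcal M$.

**(c) Semialgebraic geometry.** We use the following standard facts (see [DM96]). Sets defined by first-order formulas from semialgebraic data are semialgebraic. A bounded semialgebraic function of $t>0$ has a limit as $t\downarrow0$, and approaches it at a rate $O(t^\alpha)$ for some $\alpha>0$. A $C^1$ semialgebraic function $\psi$ on an open set has finitely many critical values.

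Such a function also satisfies the Łojasiewicz inequality [KP94], [Kur98]. Given a compact subset of its domain and $c\in\mathbb R$, there are $C,\eta>0$ and $\beta\in[1/2,1)$ such that, on this subset,

$$|\psi(x)-c|^\beta\le C\|\nabla\psi(x)\|\qquad\text{whenever }|\psi(x)-c|\le\eta.\tag{4}$$

## 2 The iteration near a manifold of smoothness

### 2.1 Stability and termination

We begin with a standard descent argument.

**Lemma 1 (Stability).** *There is $c>0$ such that $f(F(x))\le f(x)-c\|F(x)-x\|^2$ for $x$ near $0$. If $0$ is a strict local minimizer of $f$ and $U$ is a neighborhood of $0$, then all orbits starting close enough to $0$ stay in $U$.*

*Proof.* Let $y=F(x)$. Comparing $y$ with $x$ in the definition of $P$ gives

$$r(y)+\langle\nabla g(x),y-x\rangle+\tfrac1{2\lambda}\|y-x\|^2\le r(x).$$

Since $A$ is positive definite, for some $c>0$ and all $x$ near $0$ we also have

$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+(\tfrac1{2\lambda}-c)\|y-x\|^2 .$$

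The first claim is the sum of these inequalities.

For the second, choose closed balls $B'\subset\operatorname{int}B$ about $0$ such that $B\subset U$, $F(B')\subset B$, $f>0$ on $B\setminus\{0\}$, and the first claim holds on $B'$. By lower semicontinuity, $f\ge\gamma$ on $B\setminus\operatorname{int}B'$ for some $\gamma>0$. Thus $\{x\in B':f(x)<\gamma\}$ is invariant under $F$. By (2), it contains $F(x)$ for all small $x$. ∎

The next lemma supplies many orbits that never reach the minimizer.

**Lemma 2 (No termination from the critical cone).** *There is a neighborhood $U_0$ of $0$ such that every orbit contained in $U_0$ with $x_0\in K\setminus\{0\}$ satisfies $x_k\ne0$ for all $k$.*

*Proof.* It suffices to find $U_0$ such that $F(x)\neq0$ for every nonzero $x\in U_0$ that belongs to $K\cup F(U_0)$. Suppose there is none. Then there are nonzero points $v_j\to0$ with $F(v_j)=0$, such that either all $v_j\in K$, or $v_j=P(z_j)$ with $z_j\to0$. We may assume that $v_j/\|v_j\|\to d$.

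We claim that $d\in K$. This is clear in the first case. In the second, (2) gives, for each $s\in\hat\partial r(0)$,

$$\langle s,v_j\rangle+o(\|v_j\|)\le r(v_j)\le\lambda^{-1}\langle z_j,v_j\rangle=o(\|v_j\|),$$

so $\langle s,d\rangle\le0$.

On the other hand, $F(v_j)=0$ and (2) give $\lambda^{-1}(v_j-\lambda\nabla g(v_j))\in\hat\partial r(0)$. Pairing this with $d\in K$, dividing by $\|v_j\|$ and passing to the limit yields $\langle Ad,d\rangle\le0$. This contradicts admissibility. ∎

### 2.2 A linear model for steps that land on the manifold

From here through Subsection 4.2 we assume that $H=\nabla^2_{\mathcal M}f(0)$ is positive definite. Define $L:\mathbb R^n\to T$ by

$$b(Lx,w)=[x,w]\quad\text{for all }w\in T,\qquad\text{where }\ b(u,w)=[u,w]+\lambda\langle Hu,w\rangle .$$

The identity $[x,Ly]=b(Lx,Ly)$ shows that $L$ is self-adjoint and positive semidefinite for $[\cdot,\cdot]$. It is injective on $T$, so its range is $T$. Since $b(u,u)>|u|^2$ on $T\setminus\{0\}$, its distinct nonzero eigenvalues satisfy

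$$1>\nu_1>\dots>\nu_m>0 .$$

The corresponding eigenspaces give a $[\cdot,\cdot]$-orthogonal decomposition $T=E_1\oplus\dots\oplus E_m$. We set $V_i=E_1\oplus\dots\oplus E_i$.

The next statement linearizes the description of a proximal step as an implicit Riemannian gradient step [DHM06, Proposition 13].

**Proposition 3 (Linear model).** *As $x\to0$ subject to $F(x)\in\mathcal M$, we have $F(x)=Lx+o(|x|)$.*

*Proof.* Let $H_r=\nabla^2_{\mathcal M}r(0)$. Since $\nabla g(0)=0$, we have $H=H_r+\mathrm P_T\nabla^2g(0)|_T$. Therefore

$$b(u,w)=\langle(I+\lambda H_r)u,w\rangle,\qquad L=(I+\lambda H_r)^{-1}\mathrm P_TA.\tag{5}$$

Let $z=x-\lambda\nabla g(x)$ and $y=P(z)\in\mathcal M$. Both are $O(|x|)$. The point $y$ minimizes $r+\frac1{2\lambda}\|\cdot-z\|^2$ over $\mathcal M$, so

$$\lambda\nabla_{\mathcal M}r(y)=\mathrm P_{T_{\mathcal M}(y)}(z-y).$$

Now $y=\mathrm P_Ty+o(|x|)$ and $\mathrm P_{T_{\mathcal M}(y)}\to\mathrm P_T$. Since $\nabla_{\mathcal M}r(0)=0$, we also have $\nabla_{\mathcal M}r(y)=H_r\mathrm P_Ty+o(|x|)$. Hence $(I+\lambda H_r)\mathrm P_Ty=\mathrm P_TAx+o(|x|)$, and (5) completes the proof. ∎

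## 3 Limit directions in the semialgebraic case

In this section $r$ is semialgebraic.

### 3.1 The tangent mapping

**Proposition 4 (Tangent mapping).** *There is a sublinear semialgebraic function $\sigma:\mathbb R^n\to[0,\infty)$ such that $\sigma^2/2$ is $C^1$ and its gradient $G=\operatorname{grad}(\sigma^2/2)$ satisfies*

$$F(x)=G(x)+O(|x|^{1+\alpha})\tag{6}$$

*for some $\alpha\in(0,1]$. Moreover,*

$$[G(x),x]=\sigma(x)^2\ge[Lx,x]\qquad\text{for all }x.\tag{7}$$

*Proof.* The function

$$\Phi(z)=\sup_y\{\langle z,y\rangle-\lambda r(y)-\tfrac12\|y\|^2\}$$

is convex and nonnegative, and $\Phi(0)=0$. For small $z$ the supremum is attained at $P(z)$, so $P(z)\in\partial\Phi(z)$. As $P$ is continuous, $\Phi$ is $C^1$ near $0$ with $\nabla\Phi=P$.

For each $z$, the curve $t\mapsto P(tz)/t$ is semialgebraic and bounded for small $t>0$. It therefore has a limit $P_0(z)$ as $t\downarrow0$. The mappings $P(t\,\cdot)/t$ have a common Lipschitz constant, so the convergence is uniform on the unit ball. The maximal error on that ball is semialgebraic in $t$, hence $O(t^\alpha)$ for some $\alpha\in(0,1]$. Thus $P(z)=P_0(z)+O(\|z\|^{1+\alpha})$.

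By integration, $P_0$ is the Euclidean gradient of $\Phi_0=\lim_{t\downarrow0}\Phi(t\,\cdot)/t^2$. This function is convex, nonnegative, semialgebraic and positively homogeneous of degree two. Put $\sigma(x)=(2\Phi_0(Ax))^{1/2}$. Then $\sigma$ is nonnegative and positively homogeneous with convex sublevel sets, so it is sublinear. We have $G(x)=P_0(Ax)$, which gives (6). The equality in (7) is Euler's identity.

Finally, for $u\in T$ choose $y_t=tu+o(t)$ in $\mathcal M$. Then $r(y_t)=\frac{t^2}2\langle H_ru,u\rangle+o(t^2)$. Using $y_t$ in the supremum defining $\Phi(tz)$, together with (5), we get

$$\Phi_0(z)\ge\langle z,u\rangle-\tfrac12b(u,u).$$

The choice $z=Ax$, $u=Lx$ gives the inequality in (7). ∎

Let $\kappa=\max_{\mathbb S}\sigma$. Then $\sigma$ is $\kappa$-Lipschitz for $|\cdot|$, and $|G(x)|\le\kappa^2|x|$. For $\theta\in\mathbb S$ with $\sigma(\theta)>0$, put $\widehat G(\theta)=G(\theta)/|G(\theta)|$. This is a step of the generalized power method, whose ascent property is well known [JNRS10]. We need the following form of it.

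**Lemma 5 (Ascent on the sphere).** *If $\theta\in\mathbb S$ and $\sigma(\theta)>0$, then*

$$\sigma(\widehat G(\theta))-\sigma(\theta)\ge\tfrac12\sigma(\theta)|\widehat G(\theta)-\theta|^2,\qquad|\operatorname{grad}_{\mathbb S}\sigma(\theta)|\le\kappa|\widehat G(\theta)-\theta|.\tag{8}$$

*For each $a>0$ there is $C_a>0$ such that, for all sufficiently small $x\ne0$ with $\sigma(x)\ge a|x|$,*

$$F(x)\neq0\quad\text{and}\quad\Big|\frac{F(x)}{|F(x)|}-\widehat G\Big(\frac x{|x|}\Big)\Big|\le C_a|x|^\alpha.\tag{9}$$

*Proof.* Let $v=\operatorname{grad}\sigma(\theta)$, so that $\widehat G(\theta)=v/|v|$. Sublinearity gives $\sigma\ge[v,\cdot]$, with equality at $\theta$, and $\sigma(\theta)\le|v|\le\kappa$. Hence

$$\sigma(\widehat G(\theta))-\sigma(\theta)\ge|v|\big(1-[\widehat G(\theta),\theta]\big)=\tfrac12|v|\,|\widehat G(\theta)-\theta|^2 .$$

The norm of $\operatorname{grad}_{\mathbb S}\sigma(\theta)$ is the distance from $v$ to $\mathbb R\theta$, which is at most $\big|v-|v|\theta\big|$. This proves (8). If $\sigma(x)\ge a|x|$, then $|G(x)|\ge a^2|x|$ by (7), and (9) follows from (6). ∎

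### 3.2 Convergence of directions

Suppose now that $\kappa<1$. By (6) there are $\mu\in(0,1)$ and a $|\cdot|$-ball $B$ about $0$ on which $|F(x)|\le\mu|x|$. For an orbit that never vanishes, write $\theta_k=x_k/|x_k|$.

Controlling directions through a Łojasiewicz inequality is an idea from the work on Thom's gradient conjecture [KMP00], and the telescoping argument below follows [AB09]. Convergence of normalized proximal iterations to nonlinear eigenvectors is studied in [BHPG21]. What we mainly need is the uniform statement (ii).

**Proposition 6 (Limit directions).** *Suppose that $\kappa<1$, and consider orbits in $B$ that never vanish.*

*(i) If $\limsup_k\sigma(\theta_k)>0$, then $\theta_k$ converges to some $\theta$ with $\sigma(\theta)>0$ and $G(\theta)=\sigma(\theta)^2\theta$.*

*(ii) For all $c,\varepsilon>0$ there is $\delta>0$ with the following property. If $|x_0|\le\delta$, $\sigma(\theta_0)\ge c-\delta$ and $\sigma(\theta_k)\to c$, then $|\theta_k-\theta_0|\le\varepsilon$ for all $k$.*

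*Proof.* Fix $a>0$ and consider an orbit with $\sigma(\theta_0)\ge2a$. Set

$$e_k=C_a(\mu^k|x_0|)^\alpha,\qquad t_k=\sum_{j\ge k}e_j=\frac{e_k}{1-\mu^\alpha}.$$

Assume that $|x_0|$ is small enough for (9) to apply and for $e_0\le1$ and $\kappa t_0\le a$ to hold. By (8), (9) and induction, $\sigma(\theta_k)\ge a$ for all $k$, and

$$\sigma(\theta_{k+1})\ge\sigma(\theta_k)+\tfrac a2s_k^2-\kappa e_k,\qquad\text{where }s_k=|\widehat G(\theta_k)-\theta_k|.$$

Thus $\sigma(\theta_k)-\kappa t_k$ is nondecreasing, and $\sigma(\theta_k)$ has a limit $c\ge a$. The numbers $\Delta_k=c-\sigma(\theta_k)+2\kappa t_k$ tend to $0$ and satisfy

$$\Delta_k-\Delta_{k+1}\ge\tfrac a2s_k^2+\kappa e_k\ge\gamma\,(s_k+\sqrt{e_k})^2,$$

where $\gamma>0$ depends only on $a$. In particular they are positive and decreasing.

Apply (4) to $\sigma(x)/|x|$ on the compact set $\{\theta\in\mathbb S:\sigma(\theta)\ge a\}$. Whenever $|\sigma(\theta_k)-c|\le\eta$, the second inequality in (8) and the bound $\beta\ge1/2$ give

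$$\Delta_k^\beta\le|c-\sigma(\theta_k)|^\beta+(2\kappa t_k)^\beta\le C_1(s_k+\sqrt{e_k}).$$

For such $k$, concavity of $t\mapsto t^{1-\beta}$ yields

$$|\theta_{k+1}-\theta_k|\le s_k+\sqrt{e_k}\le\frac{C_1}\gamma\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^\beta}\le C_2\big(\Delta_k^{1-\beta}-\Delta_{k+1}^{1-\beta}\big).\tag{10}$$

The constants $\eta$, $\beta$ and $C_2$ depend on the orbit only through $a$ and $c$.

For (i), apply this to a suitable tail of the orbit. Then (10) holds for all large $k$, so $\theta_k$ converges and $s_k\to0$. The limit satisfies $\widehat G(\theta)=\theta$, and (7) gives $G(\theta)=\sigma(\theta)^2\theta$.

For (ii), take $a=c/4$ and $\delta\le c/2$. Then $\Delta_0\le\delta+2\kappa t_0$ and $|\sigma(\theta_k)-c|\le\Delta_0+2\kappa t_0$, with $t_0=O(\delta^\alpha)$. For small $\delta$, (10) therefore holds for every $k$. Summing it gives $|\theta_k-\theta_0|\le C_2\Delta_0^{1-\beta}$, which is at most $\varepsilon$ for small $\delta$. ∎

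## 4 Orbits that miss the manifold

### 4.1 A topological obstruction

The limit direction does not depend continuously on the starting point, even for a linear iteration. We shall only have continuity among orbits with the same limiting eigenvalue, and the next lemma shows that this is enough. It is in the spirit of the classical theorem that a $p$-dimensional cube is not a union of $p$ zero-dimensional sets [HW41].

**Lemma 7 (No labelling by eigenvectors).** *Suppose $T\ne\{0\}$ and let $D=\{u\in T:|u|\le1\}$. There do not exist a partition $D=D_1\cup\dots\cup D_m$, possibly with empty parts, and a mapping $\Theta:D\to T$ such that, for each $i$:*

*(a) the restriction of $\Theta$ to $D_i$ is continuous, with values in $E_i\cap\mathbb S$;*

*(b) $[\Theta(u),u]>0$ for all $u\in D_i\cap V_i\cap\mathbb S$.*

*Proof.* Suppose they exist. For $u\in D_i$, choose $\rho_u>0$ so small that

- $[\Theta(u),\Theta(u')]>0$ for all $u'\in D_i$ with $|u'-u|<2\rho_u$;
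- $[\Theta(u),v]>0$ for all $v\in V_i\cap\mathbb S$ with $|v-u|<\rho_u$.

The first requirement can be met by (a). The second can be met by (b) if $u$ lies in the closed set $V_i\cap\mathbb S$, and otherwise it is vacuous for small $\rho_u$.

Cover $D$ by finitely many open balls with centers $u_j$ and radii $\rho_{u_j}$. Let $(\chi_j)$ be a subordinate continuous partition of unity, and set

$$\Psi(v)=\sum_j\chi_j(v)\Theta(u_j).$$

If $\chi_j(v)\chi_l(v)>0$, then $|u_j-u_l|<2\max\{\rho_{u_j},\rho_{u_l}\}$. So $[\Theta(u_j),\Theta(u_l)]$ is positive when $u_j$ and $u_l$ lie in the same part, and it is zero otherwise. Hence $|\Psi(v)|^2\ge\sum_j\chi_j(v)^2>0$.

By Brouwer's theorem, $-\Psi/|\Psi|$ has a fixed point $v\in T\cap\mathbb S$. Let $i$ be the smallest index with $v\in V_i$, and let $v_i\ne0$ be the component of $v$ in $E_i$. Then $[\Psi(v),v_i]=-|\Psi(v)|\,|v_i|^2<0$. But the second requirement gives

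$$[\Psi(v),v_i]=\sum_{j:\,u_j\in D_i}\chi_j(v)[\Theta(u_j),v]\ge0,$$

a contradiction. ∎

### 4.2 The main theorem

For a neighborhood $U$ of $\bar x$, let $\mathcal W(U)$ be the set of points whose orbit stays in $U$ and lies in $\mathcal M$ for only finitely many indices.

**Theorem 8 (Orbits that miss the manifold).** *Let $f=g+r$, with $g$ of class $C^3$ and $r$ proper, lower semicontinuous and semialgebraic. Let $\bar x$ be a strict local minimizer of $f$, and let $\lambda$ be admissible at $\bar x$. Suppose that $f$ is $C^2$ along a $C^2$ manifold $\mathcal M$ through $\bar x$, with $\nabla^2_{\mathcal M}f(\bar x)$ nonsingular.*

*If $0$ is not interior to $\hat\partial f(\bar x)$ relative to the normal space of $\mathcal M$ at $\bar x$, then for every neighborhood $U$ of $\bar x$ the Hausdorff dimension of $\mathcal W(U)$ satisfies*

$$\dim_{\mathrm H}\mathcal W(U)\ \ge\ \dim K-\dim\mathcal M\ \ge\ 1 .$$

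*In particular, $U$ contains an entire orbit disjoint from $\mathcal M$.*

*Proof.* The last assertion follows from the first by passing to a tail of an orbit. By minimality $H$ is positive definite, and by (3) we have $K\ne T$. We may shrink $U$, so we assume $U\subset U_0$.

If $T=\{0\}$, then $\mathcal M$ is locally $\{0\}$. Lemmas 1 and 2 show that $\mathcal W(U)$ contains all small nonzero points of $K$, as required. Assume from now on that $T\ne\{0\}$.

*Case 1: $\kappa^2>\nu_1$.* Choose $\sqrt{\nu_1}<c<c'<\kappa$ such that $[c,c']$ contains no critical value of $\sigma|_{\mathbb S}$. By (8) and compactness, $\widehat G$ increases $\sigma$ by at least some $\zeta>0$ on $\{\theta\in\mathbb S:c\le\sigma(\theta)\le c'\}$. Hence $\sigma(\widehat G(\theta))\ge\min\{c+\zeta,c'\}$ whenever $\sigma(\theta)\ge c$. By (9), $F$ maps all small points of the cone

$$\Gamma=\{x\ne0:\ \sigma(x)\ge c|x|\}$$

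into $\Gamma$. If $x\in\Gamma$ and $F(x)\in\mathcal M$, then (6), (7) and Proposition 3 give

$$c^2|x|^2\le[G(x),x]=[Lx,x]+o(|x|^2)\le(\nu_1+o(1))|x|^2,$$

which is impossible for small $x$. By Lemma 1, $\mathcal W(U)$ contains all small points of $\Gamma$. Since $c<\kappa$, it has nonempty interior.

*Case 2: $\kappa^2\le\nu_1$.* Now $\kappa<1$, and we take the ball $B$ of Subsection 3.2 inside $U$. Let $X$ be the set of points of $B$ whose orbit never vanishes and lies in $\mathcal M$ infinitely often.

*Step 1: orbits from $X$ select eigenvectors of $L$.* Let $x\in X$. Along the indices with $x_k\in\mathcal M$, the directions $\theta_k$ approach $T\cap\mathbb S$, where $\sigma^2\ge\nu_m$ by (7). By Proposition 6(i), $\theta_k$ has a limit $\theta=\theta_\infty(x)$, with $G(\theta)=\sigma(\theta)^2\theta\neq0$.

Along the indices with $x_{k+1}\in\mathcal M$, Proposition 3 and (6) give $G(\theta_k)-L\theta_k\to0$. Hence $L\theta=\sigma(\theta)^2\theta$. We obtain a partition $X=X_1\cup\dots\cup X_m$, where for $x\in X_i$

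$$\theta_\infty(x)\in E_i\quad\text{and}\quad\sigma(\theta_k)\to\sqrt{\nu_i}.$$

*Step 2: $\theta_\infty$ is continuous on each $X_i$.* Let $x\in X_i$ and $\varepsilon>0$, and take $\delta$ from Proposition 6(ii) with $c=\sqrt{\nu_i}$. Choose $k$ with $|x_k|<\delta$ and $\sigma(\theta_k)>c-\delta$. By continuity of $F^k$, the orbit of any $x'\in X_i$ close to $x$ satisfies the same two inequalities, and its $k$-th direction is within $\varepsilon$ of $\theta_k$. Applying Proposition 6(ii) to both tails gives $|\theta_\infty(x')-\theta_\infty(x)|\le3\varepsilon$.

*Step 3: discs parallel to $T$ meet $\mathcal W(U)$.* Fix $\delta\in(0,1/2)$ for which Proposition 6(ii) holds with $\varepsilon=1/2$ and with each of the values $c=\sqrt{\nu_i}$. For a nonzero $w\in K\cap N$, consider the disc

$$x(u)=w+\frac{2|w|}\delta\,u,\qquad u\in D.$$

It lies in $K\setminus\{0\}$. Take $w$ so small that $x(u)\in B$ and $|x(u)|\le\delta$ for all $u\in D$. By Lemma 2, no orbit starting in the disc vanishes.

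Suppose that the disc misses $\mathcal W(U)$. Then it lies in $X$. Put $D_i=\{u\in D:x(u)\in X_i\}$ and $\Theta(u)=\theta_\infty(x(u))$. Steps 1 and 2 give property (a) of Lemma 7.

To check (b), let $u\in D_i\cap V_i\cap\mathbb S$. The point $x(u)$ is a positive multiple of $u+\delta w/(2|w|)$, so its direction $\theta_0$ satisfies $|\theta_0-u|\le\delta$. Since $u\in V_i$, (7) gives $\sigma(u)\ge\sqrt{\nu_i}$, and hence $\sigma(\theta_0)\ge\sqrt{\nu_i}-\delta$. Proposition 6(ii) now gives $|\Theta(u)-u|\le\frac12+\delta<1$, so $[\Theta(u),u]>0$. This contradicts Lemma 7.

Thus each of these discs meets $\mathcal W(U)$. Since $\mathrm P_Nx(u)=w$, the set $\mathrm P_N\mathcal W(U)$ contains all small nonzero points of $K\cap N$. This convex cone has dimension $\dim K-\dim\mathcal M$, and projections do not increase Hausdorff dimension. ∎

### 4.3 Size of the set of bad starting points

The bound in Theorem 8 cannot be improved, and almost every orbit may identify the manifold at a degenerate minimizer.

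**Example 9 (The bound is attained).** On $\mathbb R\times\mathbb R^d$, with $d\ge1$, let $r$ be the indicator function of $K=\mathbb R\times\mathbb R^d_+$. Take $\mathcal M=\mathbb R\times\{0\}$, $\lambda=1$ and

$$g(s,y)=\tfrac18s^2+\tfrac38\|y\|^2+s^2\sum_jy_j .$$

The function $f$ is partly smooth, strongly convex near $0$, and satisfies the hypotheses of Theorem 8. The iteration is

$$s^+=s\Big(\tfrac34-2\sum_jy_j\Big),\qquad y_j^+=\max\{0,\tfrac14y_j-s^2\}.$$

Near $0$, each step multiplies $s^2$ by at least $4/9$ and $\|y\|$ by at most $1/4$. If $s\ne0$ initially, then $y$ becomes zero after finitely many steps and remains zero. If $s=0$, the orbit misses $\mathcal M$ exactly when some $y_j>0$. For small $U$, the set $\mathcal W(U)$ therefore has measure zero and dimension $d=\dim K-\dim\mathcal M$. ∎

The cubic term in this example matters. For the Lasso and for convex quadratic programs, degeneracy always produces an open set of bad starting points. The next result requires neither a strict minimizer nor a nonsingular Hessian.

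**Proposition 10 (Quadratic plus polyhedral functions).** *Let $g$ be convex quadratic, let $r$ be convex polyhedral, and let $\lambda\|\nabla^2g\|<1$. Let $\bar x$ minimize $f$, and let $\mathcal M=\bar x+\partial f(\bar x)^\perp$ be its active manifold. If $0\notin\operatorname{ri}\partial f(\bar x)$, then every neighborhood $U$ of $\bar x$ contains a nonempty open set of points whose orbits stay in $U\setminus\mathcal M$.*

*Proof.* Near $0$, the function $r$ is the support function of the polyhedron $\partial r(0)$, and this polyhedron coincides near $0$ with the polar cone of $K$. Moreau's decomposition gives $F(x)=\mathrm P_K(Ax)$ for small $x$. This mapping is positively homogeneous and does not increase the Euclidean norm, so we may work with it on all of $\mathbb R^n$. The subspace $T=\mathcal M$ is the lineality space of $K$, and $K\ne T$.

Let $Y$ be the span of $K$ and let $A_Y=\mathrm P_YA|_Y$, so that $F=\mathrm P_KA_Y$ on $Y$. Let $E$ be the span of those eigenvectors of $A_Y$ that lie in $T$. Set $K'=K\cap E^\perp\ne\{0\}$ and $T'=T\cap E^\perp$, and write $x'=\mathrm P_{E^\perp}x$. Since $K=E\oplus K'$ and $A_Y$ preserves both $E$ and $Y\cap E^\perp$, we have $F(x)'=F(x')$ for $x\in K$.

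Let $R(x)=\langle Ax,x\rangle/\|x\|^2$. For $x\in K'\setminus\{0\}$ and $y=F(x)$, the properties of projection onto a convex cone give

$$\|y\|\ge\frac{\langle Ax,x\rangle}{\|x\|}>0,\qquad\|y\|^4=\langle Ax,y\rangle^2\le\langle Ax,x\rangle\langle Ay,y\rangle .$$

Hence $R(y)\ge\|y\|^2/\langle Ax,x\rangle\ge R(x)$.

No maximizer $e$ of $R$ on $K'\setminus\{0\}$ lies in $T'$. Otherwise $-e$ would be a maximizer too, and the two first-order conditions would make $A_Ye-R(e)e$ orthogonal to $K'$. This vector lies in $Y\cap E^\perp$, which is the span of $K'$, so it would vanish. Then $e\in E$, which is absurd.

Consequently

$$\Omega=\{x\in K:\ x'\ne0,\ R(x')>R(u)\text{ for all }u\in T'\setminus\{0\}\}$$

is a nonempty cone, open relative to $K$, invariant under $F$ and disjoint from $T$. The small points of the open cone $F^{-1}(\Omega)\setminus T$, which contains $\Omega$, have the required property. ∎

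## 5 Partial smoothness and prox-regularity

### 5.1 Characterization of nondegeneracy

We now obtain a converse to [DHM06, Theorem 28]. The Hessian condition is the one under which quadratic convergence is studied in [DHM06, Theorem 31].

**Theorem 11 (Repetition does not replace nondegeneracy).** *Let $\bar x$ be a local minimizer of $f=g+r$, with $g$ of class $C^3$ and $r$ proper, lower semicontinuous and semialgebraic. Suppose that $r$ is prox-regular at $\bar x$ and $C^2$-partly smooth there relative to $\mathcal M$, that $\nabla^2_{\mathcal M}f(\bar x)$ is nonsingular, and that $\lambda$ is admissible. The following are equivalent:*

*(i) $0\in\operatorname{ri}\partial f(\bar x)$;*

*(ii) $F$ maps a neighborhood of $\bar x$ into $\mathcal M$;*

*(iii) every orbit starting close enough to $\bar x$ lies in $\mathcal M$ from some index on;*

*(iv) every orbit starting close enough to $\bar x$ has at least one point in $\mathcal M$.*

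*Proof.* (i) ⇒ (ii). This is the known direction. By [HL04, Theorem 5.3], under the present assumptions any sequence $y_j\to0$ with $r(y_j)\to0$ and $\operatorname{dist}(0,\partial r(y_j))\to0$ eventually lies in $\mathcal M$. By (2) and lower semicontinuity, this applies to $y_j=F(v_j)$ for any sequence $v_j\to0$.

(ii) ⇒ (iii). Proposition 3 gives $|F(x)|\le(\nu_1+o(1))|x|$, where $\nu_1=0$ if $T=\{0\}$. So orbits starting near $0$ remain in the neighborhood given by (ii).

(iii) ⇒ (iv) is clear.

(iv) ⇒ (i). Suppose first that the minimizer is not strict. Then there are nonzero points $v_j\to0$ with $f(v_j)=0$. For large $j$ they lie outside $\mathcal M$, because $H$ is positive definite. They are also fixed by $F$, by the descent inequality of Lemma 1. This contradicts (iv).

The minimizer is therefore strict. Theorem 8 and (iv) show that $0$ is interior to $\hat\partial f(0)$ relative to $N$. Since $\hat\partial f(0)=\partial f(0)$ by regularity, (i) follows. ∎

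Theorem 8 shows that, at a strict minimizer, (iv) forces normal sharpness as well as nondegeneracy, even if partial smoothness is not assumed. It does not force continuity of the subdifferential. When that continuity fails, a second correction can help.

**Example 12 (Two corrections instead of one).** Take $g=0$, $\lambda=1$, $\mathcal M=\mathbb R\times\{0\}$ and the convex semialgebraic function

$$f(s,t)=\max\{s^2,|t|\}+\tfrac12(|s|+|t|)^2 .$$

Then $f(s,0)=\frac32s^2$. We have $\partial f(0,0)=\{0\}\times[-1,1]$, while $\partial f(s,0)=\{3s\}\times[-|s|,|s|]$ for $s\ne0$. A small point $(s,t)$ is thus mapped into $\mathcal M$ exactly when $s=0$ or $|t|\le|s|/4$, so (ii) fails.

Where $|t|>s^2$, all subgradients have norm at least $1$. Hence $F$ maps small points into $\{|t|\le s^2\}$, and $F^2$ maps a neighborhood of $0$ into $\mathcal M$. ∎

### 5.2 The role of the assumptions

The remaining examples share one construction. Let $\Pi$ be the closed upper half-plane and $\mathcal M$ its boundary. We use polar coordinates $(\rho,\varphi)$, $0\le\varphi\le\pi$, with frame $(e_\rho,e_\varphi)$. Take $g=0$ and $\lambda=1$, and let $f$ equal $q$ on $\Pi$ and $+\infty$ elsewhere. Here $q$ is convex and $C^1$ on $\Pi$, with $\nabla q(0)=0$ and with angular derivative $q_\varphi<0$ on $\mathcal M\setminus\{0\}$.

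On $\mathcal M$ we have $\partial f=\nabla q+\{0\}\times(-\infty,0]$. So $f$ is partly smooth whenever $q|_{\mathcal M}$ is smooth, and (1) fails at the minimizer $0$. For $y\in\Pi\setminus\{0\}$, the relation $y=F(x)$ means

$$x\in(\rho+q_\rho)e_\rho+\rho^{-1}q_\varphi e_\varphi+N_\Pi(y),\tag{11}$$

where the right-hand side is evaluated at $y$ and $N_\Pi$ is the normal cone.

Let $x\in\Pi\setminus\{0\}$ and $y=F(x)$. Then $y\ne0$, since $F^{-1}(0)=\{0\}\times(-\infty,0]$. Nor can $y$ lie on the positive half-axis, since (11) would then put $x$ below $\mathcal M$. If $x$ is on the negative half-axis, then (11) is satisfied by the point of that half-axis with $\rho+q_\rho=\|x\|$, so the negative half-axis is invariant.

Thus a nonzero orbit in $\Pi$ stays in the interior from the first step on, unless it reaches the negative half-axis, where it then remains. While $y$ is interior, (11) gives

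$$\varphi(y)-\varphi(x)=\arctan\frac{-q_\varphi}{\rho^2+\rho q_\rho}(y).\tag{12}$$

The first example works like a canal lock. The function has an angular barrier at every scale, but the barrier alternates between two positions, so every orbit gets through. Scale-dependent constructions are used for other convex counterexamples in [BP22].

**Example 13 (Necessity of semialgebraicity).** *There is a strongly convex function, $C^\infty$-partly smooth relative to a line $\mathcal M$, whose minimizer has nonsingular Riemannian Hessian and violates (1), and for which $F^k(\mathbb R^2)\subset\mathcal M$ for all large $k$.*

Let $I_1=[\pi/6,\pi/3]$ and $I_2=[2\pi/3,5\pi/6]$. For $i=1,2$, choose a $C^\infty$ function $a_i$ on $[0,\pi]$ that vanishes at both endpoints and has $a_i'=-1$ outside $I_i$. Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$ and periodic, equal to $0$ on one interval of length $\ell$ and to $1$ on another. We take its first two derivatives bounded independently of $\ell$. Set

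$$a(\varphi,\tau)=\chi(\tau)a_1(\varphi)+(1-\chi(\tau))a_2(\varphi),\qquad q=\tfrac12\rho^2\big(1+\varepsilon\,a(\varphi,\log\rho)\big).$$

Then $q=\frac12\rho^2$ on $\mathcal M$, and $q_\varphi<0$ on $\mathcal M\setminus\{0\}$. Away from $0$ we have $\nabla^2q=I+O(\varepsilon)$, uniformly in $\ell$. For a step ending at an interior point $y$, (11) and (12) give

$$\frac{\|x\|}{\|y\|}=2+O(\varepsilon),\qquad\varphi(y)-\varphi(x)=\arctan\frac{-\varepsilon a_\varphi}{4+O(\varepsilon)},$$

with $a_\varphi$ evaluated at $y$. Fix $\varepsilon>0$, independently of $\ell$, so small that $q$ is strongly convex and each such step:

- divides $\rho$ by a factor in $[3/2,3]$;
- changes $\varphi$ by less than $\pi/12$;
- increases $\varphi$ by at least $\varepsilon/5$ if $a_\varphi=-1$ at its endpoint.

Now fix an integer $J>5\pi/\varepsilon$ and put $\ell=(J+1)\log3$. Whenever $\log\rho_k$ crosses one of the intervals of length $\ell$ on which $\chi$ is constant, at least $J$ consecutive iterates fall in that interval.

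Consider an orbit while it is interior. Once $\varphi_k\ge\pi/2$, this inequality persists. Indeed, a step violating it would end with an angle in $(5\pi/12,\pi/2)$, where $a_\varphi=-1$, and so would have increased the angle.

On an interval where $\chi=0$, we have $a_\varphi=-1$ for $\varphi\le\pi/2$. So $\varphi_k\ge\pi/2$ by the time such an interval has been crossed. On the next interval where $\chi=1$, we have $a_\varphi=-1$ for $\varphi\ge\pi/2$. Crossing it would increase the angle by $J\varepsilon/5>\pi$, which is impossible.

Since $\chi$ is periodic and each step lowers $\log\rho$ by at least $\log(3/2)$, the number of interior steps is bounded independently of the starting point. As $F(\mathbb R^2)\subset\Pi$ and $F(0)=0$, the claim follows. ∎

**Example 14 (Necessity of the Hessian condition).** Let $\omega(\varphi)=\cos(\varphi/2+\pi/4)$, so that $\omega'\le-1/(2\sqrt2)$ on $[0,\pi]$. Take

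$$q=\tfrac14\rho^4(1+\varepsilon\omega(\varphi)).$$

The half-angle formulas show that $q$ is semialgebraic. It is convex for small $\varepsilon>0$, since $\nabla^2(\rho^4/4)\succeq\rho^2I$ and the perturbation has Hessian $O(\varepsilon\rho^2)$. Its restriction to $\mathcal M$ is $C^3$, with zero Hessian at $0$. All other hypotheses of Theorem 11 hold.

Suppose that an orbit stays interior forever. It converges to the unique minimizer $0$ [Roc76], and (11) gives $\rho_k/\rho_{k+1}=1+O(\rho_{k+1}^2)$. Hence $\sum_k\rho_k^2=\infty$. By (12), $\varphi_{k+1}-\varphi_k\ge c\rho_{k+1}^2$ for some $c>0$, which contradicts $\varphi_k\le\pi$. Thus (iii) holds although (i) fails. ∎

**Remark 15.** *(i) Other tame classes.* Semialgebraicity was used only through the facts in Subsection 1.1(c). These hold in every polynomially bounded o-minimal structure [DM96], [Kur98]. Theorems 8 and 11 therefore also hold for $r$ definable in such a structure, for instance for globally subanalytic $r$.

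They fail for general o-minimal structures. Take $q=\frac12\rho^2(1-\varepsilon\omega(\varphi)/\log\rho)$ on the half-disc $\rho\le1/3$, with $f=+\infty$ elsewhere. This function is definable in the real exponential field. For small $\varepsilon>0$ it is strongly convex and $C^2$-partly smooth, with $H=1$. Along an interior orbit near $0$ we have $|\log\rho_k|=O(k)$, so (12) gives $\varphi_{k+1}-\varphi_k\ge c/(k+1)$. Hence every nearby orbit reaches $\mathcal M$.

*(ii) The step size.* Positive definiteness of $A$ cannot be weakened to semidefiniteness. As observed in [BI20], for $g(x)=\frac12(x-1)^2$, $r(x)=|x|$ and $\lambda=1$, every orbit reaches the degenerate minimizer in one step. We make no claim about varying step sizes or inertial iterations.
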